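# Synchronization Windows in Networks with Strong Link-Dependent Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the critical coupling at which long delays destabilize a synchronous equilibrium of a diffusively coupled network. For equal delays, Maia, Macau, Pereira and Yanchuk showed that it has order $1/d$, where $d$ is the largest degree. We allow the delay of each link to be a chosen multiple of one large parameter. Assume that the linearized coupling is invertible and that the undelayed stability region contains a sector around the positive axis. Let $\theta$ be the supremum of the half-angles of such sectors, and put $\gamma=\min\{1-2\theta/\pi,1/2\}$. On stars and feed-forward networks, the best critical coupling is $d^{-\gamma+o(1)}$. Symmetric delays achieve at least $d^{-\gamma}n^{-o(1)}$ on every undirected tree with $n$ nodes, and at least a constant times $(d\log^3d)^{-1/2}$ on every undirected network. For identity coupling on Barabási–Albert trees, the window can therefore be made to shrink more slowly than any power of $n$, instead of like $n^{-1/2}$.

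## 1. Introduction

Highly connected nodes make a network vulnerable to delays. This is well known for consensus dynamics [12], where reweighting the links gives a partial remedy [13]. For nonlinear units with one long delay, stability is governed by the moduli of the network eigenvalues [10]. Maia, Macau, Pereira and Yanchuk [16] found the exact critical coupling for an equilibrium under delayed diffusive coupling:
$$\kappa_c=r_0/\rho_L. \tag{1.1}$$
Here $\rho_L$ is the spectral radius of the Laplacian, and $r_0$ depends only on the node dynamics and the coupling function. The synchronization window $(0,\kappa_c)$ thus has length of order $n^{-1/2}$ on Barabási–Albert (BA) trees, and $1/\log n$ on sparse connected Erdős–Rényi (ER) graphs.

Formula (1.1) assumes that all links have the same delay. Spreading the delays can stabilize an equilibrium [1], and master stability methods exist for heterogeneous delays and networks [2, 19]. We ask how far (1.1) can be improved by choosing the delays alone, keeping every link and its strength. We know of no earlier result on the optimal dependence on the degree in this problem.

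**Model and discussion of results:** Consider
$$\dot x_j(t)=f(x_j(t))+\kappa\sum_{l=1}^nA_{jl}\,h\big(x_l(t-m_{jl}\tau)-x_j(t-m_{jl}\tau)\big), \tag{1.2}$$
where $A$ is a $0$–$1$ adjacency matrix without loops. The *ratios* $m_{jl}>0$ are fixed and $\tau$ is large. The model of [16] has $m_{jl}\equiv1$. We treat local stability of an equilibrium for $\kappa>0$, under the sector assumption of Sec. 2. That assumption assigns an exponent $\gamma\in[0,1/2]$ to the dynamics, with $\gamma=0$ for identity coupling.

(*i*) On every undirected tree of maximum degree $d$, suitable symmetric integer ratios give a window of length at least $d^{-\gamma}n^{-o(1)}$ (Theorem 3.1).

(*ii*) The exponent is optimal. On stars and feed-forward networks, no real ratios give more than $d^{-\gamma+o(1)}$ (Theorem 3.2).

(*iii*) On every undirected network, a window of length $d^{-1/2-o(1)}$ is attainable (Theorem 3.3). By (*ii*), this is the exact worst-case exponent when $\gamma=1/2$.

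For the random networks of [16], the consequences are as follows.

- For BA trees, $n^{-1/2}$ improves to at least $n^{-1/4-o(1)}$, and to $n^{-o(1)}$ for identity coupling.
- For ER graphs with logarithmic mean degree, $1/\log n$ improves to at least $(\log n)^{-1/2-o(1)}$.

For identity coupling on a feed-forward network, the choice of integer ratios is a classical problem: minimize the constant term of a nonnegative cosine polynomial whose other coefficients are nonnegative integers with a given sum. It was studied by Odlyzko [18], Kolountzakis [15], Belov [3], and Belov and Konyagin [4]. We adapt their ideas of random selection and rounded power-law coefficients to sectors. Result (*iii*) adapts the method of Bilu and Linial [5].

The main difficulty is (*i*). In an undirected tree each neighbor returns a signal to the hub, and that signal depends on a whole subtree. We cancel these signals by arranging the neighbors in groups with almost equal total response. The groups come from the sunflower lemma [7], which Erdős and Sárközy [8] used to find disjoint sets with equal sums.

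Sections 2 and 3 contain the assumptions and statements. Section 4 reduces stability to a question about sectors, and Sec. 5 proves the theorems. Section 6 treats Stuart–Landau systems, and Sec. 7 compares network structures.

## 2. Assumptions on the model

Let $f,h:\mathbb R^q\to\mathbb R^q$ be $C^1$, with $f(s_0)=0$ and $h(0)=0$. Put $J=Df(s_0)$ and $H=Dh(0)$. For $w\in\mathbb C$, let $\sigma(w)$ be the largest real part of an eigenvalue of $J-wH$. Write
$$S_\phi=\{re^{i\psi}:r\ge0,\ |\psi|\le\phi\}.$$

**Assumption 2.1.** $\sigma(0)<0$ and $\det H\ne0$.

**Assumption 2.2.** $\sigma<0$ on $S_\phi$ for some $\phi>0$.

The first assumption is also made in [16]. Given it, the second is equivalent to two conditions: $\sigma<0$ on $[0,\infty)$, and the eigenvalues of $H$ have positive real parts. In particular, undirected networks without delay are stable at every coupling strength.

Let $\theta$ be the supremum of the angles in Assumption 2.2. Since $\operatorname{tr}H>0$ and
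$$q\,\sigma(w)\ge\operatorname{tr}J-(\operatorname{Re}w)\operatorname{tr}H, \tag{2.1}$$
we have $0<\theta\le\pi/2$. Set
$$\gamma=\min\{1-2\theta/\pi,\ 1/2\}.$$
If $H$ is the identity $\mathbb I$, then $\theta=\pi/2$ and $\gamma=0$.

**Definition 2.1** (Critical coupling). For a network $G$ with ratios $m$, let $\kappa_c(G,m)$ be the supremum of those $\bar\kappa$ such that, for each $\kappa\in(0,\bar\kappa)$, the equilibrium $(s_0,\dots,s_0)$ is locally exponentially stable for all sufficiently large $\tau$. Put
$$\kappa^*(G)=\sup_m\kappa_c(G,m),$$
where $m$ ranges over all positive real ratios.

Ratios are *symmetric* if $m_{jl}=m_{lj}$. A directed network is *feed-forward* if it has no directed cycle. We write $L$ for the Laplacian and $d=\max_j\sum_lA_{jl}$, and we assume $d\ge2$. For undirected networks, $d\le\rho_L\le2d$.

Positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$ and $\asymp$, may depend on $J$, $H$ and fixed auxiliary parameters such as $\varepsilon$. They never depend on the network or the ratios.

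## 3. Main results

Assumptions 2.1 and 2.2 hold throughout.

**Theorem 3.1** (Trees). *For every $\varepsilon>0$ there is $c>0$ such that every undirected tree with $n$ nodes and maximum degree $d$ has symmetric integer ratios with*
$$\kappa_c\ge c\,d^{-\gamma}n^{-\varepsilon}.$$

**Theorem 3.2** (The exponent is exact). *Let $G$ be the undirected star with $d$ leaves, or any feed-forward network with maximum in-degree $d$. For every $\varepsilon>0$,*
$$c\,d^{-\gamma-\varepsilon}\le\kappa^*(G)\le C\,d^{-\gamma+\varepsilon}.$$

**Theorem 3.3** (Arbitrary undirected networks). *Every undirected network $G$ has symmetric integer ratios with*
$$\kappa_c\ge c\,(d\log^3d)^{-1/2}.$$
*If $k$ is a fixed positive integer with $k\theta<\pi/4$, then $\kappa^*(G)\le Cn^{1/k}\rho_L^{-1/2}$.*

For couplings below each of these lower bounds, our constructions give stability for every $\tau>0$.

**Corollary 3.1** (Large BA networks). *For the preferential attachment tree, almost surely $\kappa^*\ge n^{-\gamma/2-o(1)}$. If $\theta=\pi/2$, then almost surely $\kappa^*=n^{-o(1)}$. If $k$ is a positive integer with $k\theta<\pi/4$, then almost surely $\kappa^*\le n^{-1/4+1/k+o(1)}$.*

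Every $\theta\in(0,\pi/2]$ occurs (Sec. 6). Hence $1/4$ is the best exponent for BA trees that is valid for all dynamics satisfying our assumptions.

**Corollary 3.2** (Large ER networks). *For the ER graph with edge probability $p_0\log n/n$, where $p_0>1$ is fixed, with probability tending to one,*
$$\kappa^*\ge c\,(\log n)^{-1/2}(\log\log n)^{-3/2}.$$

## 4. Preliminaries: variational equation and sums with values in a sector

### 4.1. Dynamics near the equilibrium

Define the delayed Laplacian and the union of its spectra by
$$(L(\zeta)x)_j=\sum_lA_{jl}e^{-m_{jl}\zeta}(x_j-x_l),\qquad \Sigma=\bigcup_{\operatorname{Re}\zeta\ge0}\operatorname{spec}L(\zeta).$$
For integer ratios, $L(\zeta)=\widehat L(z)$ is a polynomial in $z=e^{-\zeta}$.

The linearization of (1.2) has characteristic equation $\mathcal H(\lambda,\lambda\tau)=0$, where
$$\mathcal H(\lambda,\zeta)=\det\big(\lambda-\mathbb I\otimes J+\kappa L(\zeta)\otimes H\big)=\prod_{\mu\in\operatorname{spec}L(\zeta)}\det(\lambda-J+\kappa\mu H). \tag{4.1}$$
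The product counts multiplicities and follows by triangularizing $L(\zeta)$. The next lemma is a form of the standard criterion for stability along a ray of delays [11].

**Lemma 4.1.** *If $\sigma(\kappa\mu)<0$ for all $\mu\in\Sigma$, the equilibrium is exponentially stable for every $\tau>0$. If $\sigma(\kappa\mu)>0$ for some $\mu\in\Sigma$, it is unstable for arbitrarily large $\tau$.*

*Proof.* The first statement follows from (4.1).

For the second, continuity gives $\zeta$ with $\operatorname{Re}\zeta>0$ such that $\mathcal H(\cdot,\zeta)$ has a root with positive real part. As $\operatorname{Re}\zeta\to\infty$, all roots tend to eigenvalues of $J$. Therefore $\mathcal H(i\omega,\zeta_0)=0$ for some real $\omega$ and some $\zeta_0$ with $\operatorname{Re}\zeta_0>0$.

By simultaneous Diophantine approximation, choose $\tau_k\to\infty$ with $e^{-i\omega m_{jl}\tau_k}\to1$ for every link. Then
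$$\mathcal H(i\omega+\zeta/\tau_k,\ i\omega\tau_k+\zeta)\longrightarrow\mathcal H(i\omega,\zeta)$$
locally uniformly. The limit is nonzero for large $\operatorname{Re}\zeta$. Hurwitz's theorem gives zeros $\zeta_k\to\zeta_0$, and $i\omega+\zeta_k/\tau_k$ is an unstable characteristic root for large $k$. ∎

For $0<\phi<\pi/2$, the set $S_\phi$ is a convex cone, and
$$\Big|\sum u_k\Big|\ge\cos\phi\sum|u_k|\qquad(u_k\in S_\phi). \tag{4.2}$$
A point within distance $\delta$ of $S_\phi$ is moved into $S_\phi$ by adding $\delta/\sin\phi$.

**Lemma 4.2.**

(a) *If $0<\phi<\theta$, $K>0$ and $K+\Sigma\subset S_\phi$, then the equilibrium is exponentially stable for all $\tau>0$ and $0<\kappa<c/K$.*

(b) *For all ratios, $0<\kappa_c\le C$.*

(c) *If $\theta<\phi<\pi/2$, then $K+\Sigma\subset S_\phi$ for some positive integer $K\le C/\kappa_c$.*

*Proof.* (a) The function $\sigma$ is negative near $0$ and on a sector wider than $S_\phi$. It is therefore negative on $S_\phi-c$ for some $c>0$. Apply Lemma 4.1.

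(b) Positivity follows from (a), since $\Sigma$ is bounded. Next consider $\Phi(\zeta)=\det(\mathbb I+2L(\zeta))$. It equals $1$ plus a sum of terms $a_ke^{-\lambda_k\zeta}$, with distinct $\lambda_k>0$ and even integers $a_k$. It is nonconstant, because the smallest exponent comes only from the trace.

The Jensen function
$$\varphi(x)=\lim_{T\to\infty}\frac1{2T}\int_{-T}^T\log|\Phi(x+iy)|\,dy$$
is convex, and it is affine across every zero-free vertical strip [14]. It tends to $0$ as $x\to+\infty$. If $ae^{-\lambda\zeta}$ is the nonzero term with largest $\lambda$, then $\varphi(x)+\lambda x\to\log|a|$ as $x\to-\infty$. Convexity gives $\varphi(0)\ge\log2$.

Thus $\Phi$ has a zero with positive real part, so $-1/2\in\Sigma$. Now (2.1) and Lemma 4.1 bound $\kappa_c$.

(c) We claim that every ray of argument $\psi$, with $\theta<|\psi|\le\pi$, contains a point where $\sigma>0$. For $|\psi|>\pi/2$, use (2.1).

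Suppose that $\sigma\le0$ on a ray with $\theta<\psi\le\pi/2$. The function $\sigma$ grows at most linearly. It is subharmonic by Vesentini's theorem, being the logarithm of the spectral radius of $e^{J-wH}$; see [20]. The Phragmén–Lindelöf and strong maximum principles give $\sigma<0$ for $0\le\arg w<\psi$. Since $\sigma(\bar w)=\sigma(w)$, this contradicts the definition of $\theta$ and proves the claim.

By compactness, every ray outside $S_\phi$ contains such a point of modulus at most $C$. Lemma 4.1 then gives $|\mu|\le C/\kappa_c$ for $\mu\in\Sigma\setminus S_\phi$. Part (b) allows us to round the required shift up to an integer. ∎

### 4.2. Integer sums with values in a sector

Our upper bounds come from the integrality of the coefficients, combined with a classical $L^p$ estimate for functions with values in a sector.

**Lemma 4.3.** *Let $\Phi(\zeta)=\sum a_ke^{-\lambda_k\zeta}$ be a finite sum with distinct $\lambda_k>0$ and integers $a_k$. Suppose that $K>0$ and $K+\Phi(\zeta)\in S_\phi$ for $\operatorname{Re}\zeta\ge0$. If $1<p\le2$ and $p\phi<\pi/2$, then*
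$$|\Phi(0)|^{1-1/p}\le(\cos p\phi)^{-1/p}K.$$

*Proof.* Let $\mathcal M$ denote the mean along the imaginary axis. After an arbitrarily small increase of $K$, both $K$ and the values of $K+\Phi$ lie in a closed disc inside the open right half-plane. On this disc, $w^p$ is a uniform limit of polynomials. Since $\mathcal M\Phi^j=0$ for $j\ge1$, we get $\mathcal M(K+\Phi)^p=K^p$. Taking real parts yields
$$\cos(p\phi)\,\mathcal M|K+\Phi|^p\le K^p.$$
With $p'=p/(p-1)$, the Hausdorff–Young inequality bounds $(\sum|a_k|^{p'})^{1/p'}$ by $(\cos p\phi)^{-1/p}K$. Finally, integrality gives $\sum|a_k|^{p'}\ge|\Phi(0)|$. ∎

For the constructions, call $F(z)=z^{m_1}+\dots+z^{m_r}$ a *delay polynomial* if the $m_k$ are positive integers, with repetitions allowed. From now on $|z|\le1$. We use
$$|1-\xi z|\asymp(1-\xi)+|1-z|\qquad(0<\xi<1). \tag{4.3}$$

**Lemma 4.4.** *Fix $0<\phi<\pi/2$ and put $a=2\phi/\pi$. For an integer $r\ge1$, choose $\xi\in(0,1)$ so that $\Gamma_r(z)=(1-\xi z)^{-a}$ has $\Gamma_r(1)=r+1$. Then $\Gamma_r(z)\in S_\phi$. Moreover, some probability distribution on the positive integers up to $(r+1)^C$ has a generating polynomial $Q_r$ with $|rQ_r-\Gamma_r|\le3$.*

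*Proof.* The first claim follows from $\operatorname{Re}(1-\xi z)>0$. The $k$th Taylor coefficient of $\Gamma_r$ lies in $(0,\xi^k]$, and $1-\xi=(r+1)^{-1/a}$. Hence the coefficients beyond degree $(r+1)^C$ have sum at most $1$ for suitable $C$. Move that sum to the coefficient of $z$, delete the constant term, and divide by $r$. ∎

**Lemma 4.5.** *Fix $0<\phi<\pi/2$ and $\min\{1-2\phi/\pi,1/2\}<\beta<1$. There are delay polynomials $P_r$, $r\ge1$, with $P_r(1)\asymp r$ and*
$$\operatorname{dist}(P_r(z),S_\phi)\le Cr^\beta, \tag{4.4}$$
$$|P_r(z)|\le C\frac rs\big(s^\beta+|P_s(z)|\big)\qquad(s\le r). \tag{4.5}$$

*Proof. Case 1: $\beta>1-2\phi/\pi$.* Put $a=1-\beta$ and $\xi=1-1/(2r)$. For a large constant $M$, expand
$$\Gamma(z)=Mr^\beta(1-\xi z)^{-a}=\sum_{k\ge0}c_kz^k.$$
We have $c_{k+1}\le\xi c_k$, and $c_k\le CMr^\beta k^{-\beta}$ for $k\ge1$, with $C$ independent of $M$. Define
$$P_r=\sum_{k\ge1}\lfloor c_k\rfloor z^k,\qquad E=\Gamma-\lfloor c_0\rfloor-P_r.$$

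The part of $E$ of degree at least $\ell$ has modulus at most $c_\ell/(1-\xi)$. Summation by parts for the two nonincreasing sequences $c_k$ and $\lfloor c_k\rfloor$ also bounds it by $4c_\ell/|1-z|$. Put $u=|1-\xi z|\le(1-\xi)+|1-z|$. Then
$$|E|\le\ell+5c_\ell/u.$$
Take $\ell=\lceil\sqrt M/u\rceil$. Since $1/(2r)\le u\le2$ and $|\Gamma|=M(ru)^\beta/u$, we obtain
$$|E|\le C\big(M^{-1/2}+M^{-\beta/2}\big)|\Gamma|.$$

Now $|\arg\Gamma|\le a\pi/2<\phi$. For large fixed $M$, it follows that $\Gamma-E\in S_\phi$, which proves (4.4). Also $P_r(1)\asymp r$, because $\Gamma(1)=2^aMr$ and $c_0\le Mr$. By (4.3),
$$r^\beta+|P_r|\asymp|\Gamma|\asymp r(1+r|1-z|)^{-a}.$$
The right side divided by $r$ is nonincreasing in $r$. This proves (4.5).

*Case 2: $\beta>1/2$.* Draw $r$ exponents independently from the distribution in Lemma 4.4. Apply Hoeffding's inequality on a net of $(r+1)^C$ points of the unit circle, and then the maximum principle. Some outcome satisfies
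$$|P_r-\Gamma_r|\le C\sqrt{r\log(2r)}\le Cr^\beta.$$
This proves (4.4). Moreover, $r^\beta+|P_r|\asymp r^\beta+\min\{r,|1-z|^{-2\phi/\pi}\}$, and (4.5) follows as before. ∎

## 5. Proofs of the main theorems

### 5.1. Trees: Theorem 3.1

Fix $0<\varepsilon<1/2$. Choose $\phi<\phi'<\theta$ and $\beta\le\gamma+\varepsilon$ so that Lemma 4.5 applies to $(\phi,\beta)$. Put
$$\Delta=d^\beta,\qquad K=\Delta n^{3\varepsilon},\qquad b=\lceil n^\varepsilon\rceil.$$
We construct symmetric integer ratios with $K+\Sigma\subset S_{\phi'}$. Lemma 4.2(a) then gives $\kappa_c\ge cd^{-\gamma}n^{-4\varepsilon}$, which suffices. We may assume that $n$ is large, since equal delays handle the finitely many remaining trees.

Root the tree, and let $m_v$ be the ratio on the edge from $v$ to its parent. Write
$$T_g(w)=\frac{w}{1+wg}.$$
Gaussian elimination of $\widehat L(z)-\mu$, starting at the leaves, has pivot $y_v+z^{m_v}$ at a non-root vertex and pivot $y_v$ at the root, where
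$$y_v=-\mu+\sum_{v'\text{ child of }v}T_{1/y_{v'}}(z^{m_{v'}}). \tag{5.1}$$
It is enough to arrange $|y_v|\ge2$ whenever $K+\mu\notin S_{\phi'}$. All norms below are supremum norms on
$$X=\{(\mu,z,w):K+\mu\notin S_{\phi'},\ |z|\le1,\ |w|\le1\}.$$

**Step 1. Polynomials that control their own harmonics.** Let $I\le1/\varepsilon$ be the largest integer with $b^I\le d$, and put $R=\lceil1/\varepsilon\rceil$. Define delay polynomials
$$F_0(z)=z,\qquad F_i(z)=P_{b^i}(z)+\sum_{j=1}^RF_{i-1}(z^j)\quad(1\le i\le I).$$
Then $r_i:=F_i(1)\asymp b^i$ and $\operatorname{dist}(F_i,S_\phi)\le C\Delta$. Put $W_i=\Delta+|F_i|$. By (4.2), for $i\ge1$,
$$W_i(z)\asymp\Delta+|P_{b^i}(z)|+\sum_{j=1}^RW_{i-1}(z^j). \tag{5.2}$$

We have $W_i\le CbW_{i-1}$. For $i=1$, this follows from $|F_1|\le Cb$. For $i\ge2$, compare (5.2) for $i$ and $i-1$ term by term, using (4.5) and induction. Consequently, for $j\le R$,
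$$|F_i(z^j)|\le Cb\,W_{i-1}(z^j)\le Cb\,W_i(z).$$
For $j>R$, we use $|F_i|\le Cn\le Cb^R$. Thus, with $\Lambda=Cb$,
$$|F_i(z^j)|\le\Lambda^{j-1}W_i(z)\qquad(j\ge1,\ 0\le i\le I), \tag{5.3}$$
the case $i=0$ being trivial.

**Step 2. A family of model responses.** Call $t=(t_0,\dots,t_I)\in[0,\infty)^{I+1}$ *admissible* if $\sum t_i\le n^{2\varepsilon}$. Put $Y_t=-\mu+\sum t_iF_i$.

Since $\Delta\sum t_i\le Kn^{-\varepsilon}$, the number
$$u=K+\sum t_iF_i=\Big(K-C\Delta\sum t_i\Big)+\sum t_i(C\Delta+F_i)$$
belongs to $S_\phi$. By (4.2), its modulus is at least $c(K+\sum t_iW_i)$. As $K+\mu\notin S_{\phi'}$, we have $|u-(K+\mu)|\ge|u|\sin(\phi'-\phi)$. Hence, for a fixed $c_1>0$,
$$|Y_t|\ge c_1\Big(K+\sum t_iW_i\Big). \tag{5.4}$$

Set $\eta=2/(c_1K)$, so that $\Lambda\eta=O(n^{-2\varepsilon})$. For a delay polynomial $F=\sum_kz^{m_k}$ and a function $g(\mu,z)$ with $\|g\|\le\eta$, define
$$F[g]=\sum_kT_g(z^{m_k})=\sum_{j\ge1}(-g)^{j-1}F(z^j). \tag{5.5}$$
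Then $F[0]=F$. For two such functions, (5.3) gives
$$|F_i[g]-F_i[g']|\le4\Lambda W_i\|g-g'\|. \tag{5.6}$$

For an admissible integer vector $t$ and functions with $\|g_{i,s}\|\le\eta$, consider
$$y=-\mu+\sum_{i=0}^I\sum_{s=1}^{t_i}F_i[g_{i,s}]. \tag{5.7}$$
By (5.4) and (5.6), for large $n$,
$$|y-Y_t|\le n^{-\varepsilon}|Y_t|,\qquad\|1/y\|\le\eta. \tag{5.8}$$
Suppose that every $g_{i,s}$ is changed by at most $\delta$, keeping its norm at most $\eta$. The same estimates show that $1/y$ changes by at most
$$8\Lambda\eta\delta/c_1\le n^{-\varepsilon}\delta. \tag{5.9}$$

Let $\mathcal G_0=\{0\}$. Obtain $\mathcal G_{k+1}$ by adding to $\mathcal G_k$ all functions $1/y$ from (5.7) with $g_{i,s}\in\mathcal G_k$. Put $\mathcal G=\bigcup_k\mathcal G_k$. Every member of $\mathcal G$ has norm at most $\eta$. Induction on $k$, using (5.9), gives
$$\operatorname{dist}(g,\mathcal G_k)\le n^{-k\varepsilon}\qquad(g\in\mathcal G). \tag{5.10}$$

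**Step 3. The responses lie close to a space of small dimension.** Call a family of functions on $X$, depending on $n$ and $d$, *thin* if two conditions hold, with constants independent of $n$ and $d$:

- its members have norm at most $n^C$;
- for every fixed $\nu$, all its members lie within $n^{-\nu}$ of one complex linear space of bounded functions, of dimension at most $(\log n)^{C(\nu)}$.

Thinness is preserved by finite unions, by products of two thin families, and by sums of at most $n^C$ members. A family is also thin if, for each fixed $\nu$, it lies within $n^{-\nu}$ of a thin family. In particular, if a thin family has norms at most $n^{-\varepsilon}$, then the functions $1/(1+a)$, with $a$ in that family, form a thin family. Indeed, one can truncate the geometric series after a bounded number of terms.

We first show that $\{1/Y_t\}$ is thin, for admissible integer $t$. Round each nonzero $t_i$ down to a power of $1+c_1/2$, obtaining $t'$. There are at most $(C\log n)^{I+1}$ possible $t'$. By (5.4), $|Y_t-Y_{t'}|\le|Y_{t'}|/2$. Thus the first $O(\nu\log n)$ terms of
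$$\frac1{Y_t}=\sum_{k\ge0}\frac{(Y_{t'}-Y_t)^k}{Y_{t'}^{k+1}}$$
give accuracy $n^{-\nu}$. These terms lie in the span of the functions
$$F_0^{a_0}\cdots F_I^{a_I}\,Y_{t'}^{-1-a_0-\dots-a_I},\qquad\sum a_i=O(\nu\log n).$$
Since $I\le1/\varepsilon$, their total number is at most a fixed power of $\log n$.

Next suppose that $\mathcal G_k$ is thin. Truncating (5.5) shows that the functions $F_i[g]$, $g\in\mathcal G_k$, form a thin family. So do the corresponding differences $y-Y_t$. By (5.8) and the identity
$$\frac1y=\frac1{Y_t}\Big(1+\frac{y-Y_t}{Y_t}\Big)^{-1},$$
the family $\mathcal G_{k+1}$ is thin. Therefore $\mathcal G_k$ is thin for each fixed $k$, and (5.10) shows that $\mathcal G$ is thin. The same then holds for $\{T_g:g\in\mathcal G\}$.

Fix a space $V$, of dimension $1\le D\le(\log n)^C$, that approximates all these $T_g$ within $n^{-4}$.

**Step 4. Disjoint sets with almost equal response.** Put $B=\lceil D\log^2n\rceil$. We claim the following.

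> Let $r\ge2$, and take a list of $N\ge2B^2r$ members of $\mathcal G$. There are $r$ disjoint nonempty sets of indices, all of the same size, whose sums $\sum T_g$ differ pairwise by at most $n^{-2}$ in norm.

A sum of $B$ functions $T_g$ is within $n^{-3}$ of the ball of radius $n$ in $V$. That ball can be covered by at most $(3n^4)^{2D}\le2^B$ balls of radius $n^{-3}$. So the $B$-element index sets fall into at most $2^B$ classes, and sums within a class differ by at most $4n^{-3}\le n^{-2}$. Some class contains at least
$$2^{-B}\binom NB\ge\Big(\frac N{2B}\Big)^B>B!\,(r-1)^B$$
sets.

The sunflower lemma [7] states that among more than $B!(r-1)^B$ sets of size $B$, there are $r$ whose pairwise intersections all coincide. Removing their common intersection proves the claim. We call the resulting sets *petals*.

**Step 5. Choice of the ratios.** Working upward from the leaves, we assign to each vertex a model $\tilde y_v$ of the form (5.7), with $g_v:=1/\tilde y_v\in\mathcal G$. At a leaf, take $\tilde y_v=-\mu$.

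Suppose that the children of $v$ have models. For $i=I,I-1,\dots,1$, do the following. While at least $2B^2r_i$ children remain, use Step 4 to remove a group of $r_i$ petals. Write $F_i=\sum_{k=1}^{r_i}z^{m_k}$, and give ratio $m_k$ to all edges from $v$ to the $k$th petal. At the end, each remaining child forms a group of type $i=0$, with one petal and ratio $1$.

Define
$$\tilde y_v=-\mu+\sum_{i=0}^I\ \sum_{\text{groups of type }i}\ \sum_{v'\in\text{first petal}}F_i[g_{v'}].$$
At most $CB^2b^{i+1}$ children remain when stage $i$ starts. If $t_i$ is the total size of the first petals at that stage, then $t_ir_i\le CB^2b^{i+1}$. Hence $\sum t_i\le CB^2b\le n^{2\varepsilon}$, and $g_v\in\mathcal G$ as required.

Evaluate the estimate of Step 4 at $w=z^{m_k}$ for the $k$th petal, and sum over all petals. This gives
$$\Big|-\mu+\sum_{v'\text{ child of }v}T_{g_{v'}}(z^{m_{v'}})-\tilde y_v\Big|\le n^{-2}\,\#\{\text{children of }v\}. \tag{5.11}$$

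Let $n_v$ be the number of proper descendants of $v$. We prove by induction that $|y_v-\tilde y_v|\le n_v/n^2$. Since $|\tilde y_v|\ge1/\eta\ge3$, this bound implies $|y_v|\ge2$. If it holds for a child $v'$, then
$$|T_{1/y_{v'}}(w)-T_{g_{v'}}(w)|=\frac{|w|^2\,|y_{v'}-\tilde y_{v'}|}{|y_{v'}+w|\,|\tilde y_{v'}+w|}\le\frac{n_{v'}}{n^2}.$$
Equations (5.1) and (5.11) complete the induction. All pivots are therefore nonzero, and $K+\Sigma\subset S_{\phi'}$. ∎

### 5.2. The exponent is exact: Theorem 3.2

*Lower bounds.* For the star, apply Theorem 3.1 with $n=d+1$.

In a feed-forward network, $L(\zeta)$ is triangular after reordering the nodes. Its eigenvalues are the sums $\sum_lA_{jl}e^{-m_{jl}\zeta}$. Choose $\phi<\theta$ and $\beta\le\gamma+\varepsilon$ as in Lemma 4.5.

At each node, assign the exponents of a suitable $P_r$ to at least a fixed fraction of the unassigned incoming links. Repeat until boundedly many links remain, and give those ratio $1$. The errors in (4.4) are bounded by a geometric series, so every diagonal entry lies within $Cd^\beta$ of $S_\phi$. Apply Lemma 4.2(a).

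*Upper bounds.* For $\theta=\pi/2$, use Lemma 4.2(b). Otherwise choose $\phi>\theta$ and $1<p\le2$ with
$$p\phi<\pi/2,\qquad1-1/p\ge\gamma-\varepsilon/2.$$
Fix arbitrary ratios, and take $K\le C/\kappa_c$ from Lemma 4.2(c).

In the feed-forward case, apply Lemma 4.3 to the diagonal entry of a node of in-degree $d$. It gives $d^{1-1/p}\le CK$, as required.

For the star, label the center $0$ and put $z_l=e^{-m_{0l}\zeta}$, $w_l=e^{-m_{l0}\zeta}$. For fixed $\zeta$ with $\operatorname{Re}\zeta\ge0$, consider
$$\chi(u)=1-u\sum_{l=1}^d\frac{z_l}{1-w_lu}.$$
If $\chi(u)=0$ and $|u|<1$, then $\mu=1/u$ is an eigenvalue of $L(\zeta)$. An eigenvector is $x_0=1$, $x_l=w_l/(w_l-\mu)$.

We have $\chi(0)=1$ and $|\chi|\le d+1$ on $|u|\le1/2$. By Jensen's formula, $\chi$ has $O(\log d)$ zeros $u_k$ in $|u|\le1/4$. Landau's lemma [21, §3.9, Lemma α] states that, under these bounds, $\chi'(0)/\chi(0)$ differs from $-\sum_k1/u_k$ by $O(\log d)$. That is,
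$$\sum_lz_l=\sum_k\frac1{u_k}+O(\log d).$$
Each $K+1/u_k$ lies in $S_\phi$. Hence $CK\log d+\sum_lz_l\in S_\phi$, uniformly in $\zeta$. Lemma 4.3 gives $d^{1-1/p}\le CK\log d$, so $\kappa_c\le Cd^{-\gamma+\varepsilon}$. ∎

### 5.3. Arbitrary undirected networks: Theorem 3.3

We use the following result.

**Lemma 5.1** (Ref. [5], Lemma 3.3). *Let $M$ be a real symmetric matrix with zero diagonal and absolute row sums at most $D$. Suppose that $0<\alpha\le D$ and*
$$|\mathbf 1_{U_1}^TM\mathbf 1_{U_2}|\le\alpha\sqrt{|U_1||U_2|}$$
*for all disjoint sets $U_1,U_2$. Then $\|M\|\le C\alpha(1+\log(D/\alpha))$.*

*Proof of Theorem 3.3.* Take $\phi=\theta/2$. Draw one ratio per edge, independently, with generating polynomial $Q_d$ from Lemma 4.4. Put
$$E(z)=\widehat L(z)-Q_d(z)L.$$
Since $\|E'\|\le d^C$, there is a fixed set $Z$ of at most $d^C$ points on the unit circle with
$$\max_{|z|\le1}\|E(z)\|\le1+\max_{z\in Z}\|E(z)\|.$$

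Let $\alpha=C_1\sqrt{d\log d}$. Attach a bad event to each connected vertex set $U$:

- For $U=\{v\}$, the event is that $|E_{vv}(z)|>\alpha$ for some $z\in Z$.
- For larger $U$, it is that $|\mathbf 1_{U_1}^TE(z)\mathbf 1_{U_2}|>\alpha\sqrt{|U_1||U_2|}$ for some partition $U=U_1\sqcup U_2$ and some $z\in Z$.

The first sum has at most $d$ terms, and the second at most $d\min\{|U_1|,|U_2|\}$. The terms are independent, centered, and of modulus at most $2$. For $|U|=s$, Hoeffding's inequality bounds the probability of the bad event by
$$4|Z|2^se^{-c\alpha^2s/d}\le(60d^2)^{-s},$$
provided that $C_1$ is large.

The event for $U$ is independent of the collection of events for sets missing its closed neighborhood. Each vertex belongs to at most $(ed)^j$ connected sets of size $j$. Give a set of size $j$ the weight $(20d^2)^{-j}$. The weights of the dependent events then sum to at most
$$(d+1)s\sum_{j\ge1}\Big(\frac e{20d}\Big)^j\le s/2.$$
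Since $(60d^2)^{-s}\le(20d^2)^{-s}e^{-s}$, the weighted form of the Lovász local lemma [6] gives an outcome with no bad event.

By splitting into connected components and using Cauchy–Schwarz, the discrepancy bound extends to all disjoint $U_1,U_2$. Apply Lemma 5.1, with $D=2d$, to the real and imaginary parts of the off-diagonal part of $E(z)$. We obtain
$$\max_{|z|\le1}\|E(z)\|\le C\sqrt{d\log^3d}.$$
If $\alpha>2d$, this estimate is trivial.

An eigenvalue of $\widehat L(z)$ with unit eigenvector $x$ equals $Q_d(z)\,x^*Lx+x^*E(z)x$. Here $0\le x^*Lx\le2d$, so Lemma 4.4 places it within $6+\|E(z)\|$ of $S_\phi$. Lemma 4.2(a) proves the lower bound.

For the upper bound, fix arbitrary ratios. Choose $\phi>\theta$ with $k\phi<\pi/4$, and take the integer $K$ from Lemma 4.2(c). Then
$$\operatorname{tr}(K+L(\zeta))^k=nK^k+\Phi(\zeta)\in S_{k\phi},$$
where $\Phi$ has integer coefficients and positive exponents. The eigenvalues of $L$ are nonnegative, so $\Phi(0)\ge\rho_L^k$. Lemma 4.3 with $p=2$ gives $\rho_L^{k/2}\le CnK^k$. Since $K\le C/\kappa_c$, the result follows. ∎

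## 6. Example: Stuart–Landau systems with a coupling phase

Identify $\mathbb R^2$ with $\mathbb C$ and take
$$f(x)=(-1+i\omega)x-|x|^2x,\qquad h(x)=e^{i\vartheta}x,\qquad|\vartheta|<\pi/2.$$
The eigenvalues of $J-wH$ are $-1\pm i\omega-we^{\pm i\vartheta}$. Hence
$$\theta=\frac\pi2-|\vartheta|,\qquad\gamma=\min\Big\{\frac{2|\vartheta|}\pi,\frac12\Big\}.$$
With equal delays, $\kappa_c=1/\rho_L$ for every phase $\vartheta$. With optimal delays on a star, the exponent grows linearly with $|\vartheta|$ up to $\pi/4$, and then stays at $1/2$.

For a small explicit case, let $\vartheta=0$ and consider one node receiving $d=N(N-1)/2$ links from source nodes. Give ratio $k$ to $N-k$ of the links, for $1\le k<N$. Nonnegativity of the Fejér kernel [9], which has zeros for $N\ge2$, gives
$$\min_{|z|\le1}\operatorname{Re}\sum_{k=1}^{N-1}(N-k)z^k=-N/2.$$
Lemma 4.1 yields $\kappa_c=2/N$. For $45$ links, the critical coupling rises from $1/45$ to $1/5$. The polynomials of Belov and Konyagin [4] have $d$ terms and real part at least $-C\log^3d$, so they give $\kappa_c\ge c/\log^3d$ in this example.

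Controlling the sum at the hub is not enough when the links are undirected. If exactly half of the symmetric integer ratios on a star are odd, that sum vanishes at $z=-1$. Nevertheless, $\widehat L(-1)$ has the eigenvalue $-\sqrt{d+1}$. Step 1 in Sec. 5.1 removes this obstruction.

## 7. Size of the window versus network structure

*Proof of Corollary 3.1.* Móri [17] proved that, for the preferential attachment tree, $d/\sqrt n$ converges almost surely to a finite positive limit. Apply Theorem 3.1, Lemma 4.2(b), and the upper bound in Theorem 3.3. ∎

*Proof of Corollary 3.2.* Chernoff's inequality and a union bound give $d\le C\log n$ with probability tending to one. Apply Theorem 3.3. ∎

Two other families follow directly. If every BA edge carries a signal only from the younger node to the older one, the network is feed-forward and Theorem 3.2 applies. On the complete graph, choose ratios $m_{jl}=m_l$ depending only on the sender. The eigenvalues of $\widehat L(z)$ are then $0$ and $\sum_lz^{m_l}$, so the construction of Sec. 5.2 applies.

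| Network | Order of $\kappa_c$, equal delays | Optimal critical coupling $\kappa^*$ |
|---|---|---|
| Star | $n^{-1}$ | $n^{-\gamma+o(1)}$ |
| Complete | $n^{-1}$ | at least $n^{-\gamma-o(1)}$ |
| BA tree | $n^{-1/2}$ | at least $n^{-\gamma/2-o(1)}$ |
| Feed-forward BA tree | $n^{-1/2}$ | $n^{-\gamma/2+o(1)}$ |
| ER, logarithmic mean degree | $(\log n)^{-1}$ | at least $(\log n)^{-1/2-o(1)}$ |

**Remark 7.1** (The ratios must be designed). Suppose that the ratios, one per link or one per undirected edge, are rationally independent. By Kronecker's theorem, $L(\zeta)$ approximates $e^{i\psi}L$ for every $\psi$. The constant in (1.1) is $r_0=\min\{|w|:\sigma(w)=0\}$. By the maximum principle, $\sigma$ is positive somewhere on each circle $|w|=r>r_0$. Lemma 4.1 therefore gives $\kappa_c\le r_0/\rho_L$, so such ratios bring no gain.

**Remark 7.2** (What remains open). We have not determined the exact exponent for the undirected BA tree when $\theta<\pi/2$. For $\theta>\pi/4$, our results place the worst-case exponent over all undirected networks only in the interval $[\gamma,1/2]$. Periodic synchronous solutions are not covered.
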